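# Spectra of Bounded-Degree Networks with Poisson Short-Cuts Determine Their Local Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks obtained by adding sparse Poisson short-cuts of a common positive strength to an arbitrary locally convergent sequence of graphs with bounded degrees and finitely many positive edge weights. The density of short-cuts may vary between finitely many modules, provided it is positive in each. We prove that, within this class, the limiting spectral density determines the local (Benjamini–Schramm) limit of the network. This holds for the adjacency matrix and for the graph Laplacian, and any upper tail of the density suffices. The original graphs may contain arbitrary short loops. When the short-cuts are homogeneous, however small their fixed density, the local limit of the original graphs is determined too. Unweighted planar graphs of bounded degree are then determined up to a vanishing fraction of their edges. The result fails if the short-cuts form a perfect matching.

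## 1 Introduction

Eigenvalue histograms are widely used to compare networks and to choose between models for them [1, 2]. For a large sparse graph the histogram depends only on the local structure, that is, on the frequencies with which finite neighbourhoods occur. If these frequencies converge [3], so does the spectral density [4, 5]. The converse is false. Moments of the density count closed walks without identifying the subgraphs on which they run. Different graphs can share a spectrum [6], and almost every tree has a cospectral partner [7].

The computation of spectra from structure is well developed [8, 9], and includes recent rigorous work on graphs with random decorations [10]. Kühn and van Mourik [11] carried it out for modular systems and for small-world networks, which they point out can be built on any graph. They found peaks with sub-structure on many levels, and traced parts of the total density of states to individual modules. They also suggested using such contributions to diagnose topology when a null model is available. This raises the question of how much of the topology the density contains. A finite graph can be encoded in a spectrum through specially chosen matrix entries [12]. We know of no earlier result which recovers an unrestricted local structure, loops included, from the limiting density of a random network.

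The purpose of this paper is to answer the question for networks consisting of a backbone and sparse Poisson short-cuts. The backbone must have bounded degrees and finitely many positive weights, and is otherwise arbitrary. The short-cuts have a common positive strength, and positive density in each of finitely many modules. For adjacency matrices and Laplacians alike, we show (i) that any upper tail of the limiting density determines the local limit of the network within this class, and (ii) that for homogeneous short-cuts it also determines the local limit of the backbone. No parametric model of the backbone is needed.

The proof uses the rare vertices of large coordination as probes. That such vertices produce the tail of the spectrum is the idea behind the single defect approximation [13, 14]. Rigorous versions for the extreme eigenvalues of Erdős–Rényi graphs are given in [15, 16, 17]. In particular, Hiesmayr and McKenzie [17] express these eigenvalues through the sizes of the first two spheres around the vertex. We take such an expansion to all orders and invert it. The inversion combines the discreteness of walk counts with a classical independence argument for exponentials, of Kolchin–Ostrowski type [18]. It yields the full distribution of the local density of states from its average. We then use the same probes to recover the resolvent on connected sets, one vertex at a time.

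In Sect. 2 we introduce the ensembles, state the main theorem and collect the tools. Sect. 3 recovers the local densities of states, and Sect. 4 recovers the network from them. In Sect. 5 we present the results for homogeneous small-world networks. Sect. 6 contains our conclusions.

## 2 Modular Systems with Short-Cuts

### 2.1 The Ensembles and Their Spectra

A *backbone* is a simple graph $G_N$ on $N$ vertices with degrees at most $\Delta$. Its edges carry weights from a finite set $\mathcal K\subset(0,\infty)$, and its vertices are divided into $m$ modules. Here $\Delta$, $\mathcal K$ and $m$ do not depend on $N$. We assume that $G_N$ converges locally: for each radius, the frequencies of balls, with their weights and module labels, converge. For random backbones we mean convergence in probability to deterministic values. The limit is a random rooted graph $\mathcal B$, whose root lies in module $\mu$ with probability $f_\mu>0$.

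Let $W$ be a symmetric non-negative $m\times m$ matrix. Each non-adjacent pair of vertices, in modules $\mu$ and $\nu$, is joined independently with probability $W_{\mu\nu}/N$ by a *short-cut* of weight $J>0$. We put $c^{\mu\nu}=W_{\mu\nu}f_\nu$ and assume
$$c_\mu=\sum_\nu c^{\mu\nu}>0\qquad\text{for every }\mu. \tag{1}$$
We call these data an *ensemble*.

By the usual exploration argument, the network converges locally, in probability, to the following rooted graph $(\mathcal G,o)$. Start with a copy of $\mathcal B$. Each vertex in module $\mu$ receives a Poisson($c_\mu$) number of its *own* short-cuts. Each of these leads to the root of an independent *branch*, which is a copy of $\mathcal G$ conditioned to have its root in module $\nu$, with $\nu$ chosen with probability $c^{\mu\nu}/c_\mu$. Every cycle of $\mathcal G$ lies in one copy of $\mathcal B$, so the number of common neighbours of two distinct vertices is bounded.

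Let $M$ be the weighted adjacency matrix, $D$ the diagonal matrix of its row sums, and $L=D-M$ the Laplacian (with sign opposite to that of [11]). We write $H$ for either $M$ or $L$, and set
$$\kappa=2\ \text{ if }H=M,\qquad \kappa=1\ \text{ if }H=L .$$
On $\mathcal G$ the operator $H$ is almost surely essentially self-adjoint. Its spectral measure $\rho_o$ at the root is the *local density of states*. The eigenvalue distribution of the finite network converges weakly, in probability, to $\rho=\mathbb E\rho_o$; see [4] and [5, Sect. 3]. On finite graphs $-2D\le H\le 2D$, so ${\rm Tr}\,e^{tH}\le{\rm Tr}\,e^{2|t|D}$. Hence $\rho$, and almost surely $\rho_o$, has exponential moments of all orders.

**Theorem 1.** *Consider two ensembles satisfying (1), each with its own $\Delta,\mathcal K,m,\mathcal B,W$ and $J$. Take $H=M$ for both or $H=L$ for both. If the measures $\rho$ and $\rho'$ agree on some half-line $(\Lambda,\infty)$, then $\mathcal G$ and $\mathcal G'$ have the same law as rooted weighted graphs.*

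The conclusion refers to the graph and its weights. Module labels, and the distinction between backbone edges and short-cuts, are forgotten.

The proof occupies Sects. 2.2 to 4. Dividing $H$ by $J$, we take $J=1$. We shall see in Sect. 3.1 that the two values of $J$ agree, so this normalisation preserves the hypothesis.

Let $Z_l$ be the number of vertices within distance $l$ of $o$. It is dominated by the size of generations $0,\dots,l$ of a branching process with offspring $\Delta+{\rm Poisson}(\max_\mu c_\mu)$, and so has exponential moments of all orders. The letter $A$ denotes constants.

### 2.2 Cavity Equations

We expand resolvents as formal power series in $y=1/\lambda$. For a finite set $S$ of vertices, the Schur complement formula gives
$$F_S:=\Big[(1-yH)^{-1}\big|_{S\times S}\Big]^{-1}=1-yH_{SS}-\sum_{j\ge0}y^{j+2}T_j,\qquad T_j=H_{SS^c}(H_{S^cS^c})^jH_{S^cS}. \tag{2}$$

A *chain* of length $s\ge0$ is a sequence of distinct vertices $o=v_0,\dots,v_s$ in which each vertex after the first is adjacent to an earlier one. Write $v=v_s$ and $S=\{v_0,\dots,v_{s-1}\}$. Then
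$$F_{S\cup v}=\begin{pmatrix}B&C\\ C^T&1-y^\kappa\Sigma\end{pmatrix},\qquad F_S=B-\frac{CC^T}{1-y^\kappa\Sigma}. \tag{3}$$
This defines $B$, $C$ and the *self-energy* $\Sigma=\sum_j\Sigma_jy^j$. For $s=0$ only $\Sigma$ is present. Let $H_\circ$ and $b$ be the restrictions of $H$ and $H\delta_v$ to the complement of $S\cup v$. Then $\Sigma_0=\|b\|^2$ if $H=M$, while $\Sigma_0=H_{vv}$ if $H=L$, and
$$\Sigma_j=\langle b,H_\circ^{\,j+\kappa-2}\,b\rangle\ge0\qquad(j\ge1). \tag{4}$$

The chain does not enter the branches attached to the $k$ own short-cuts of $v$. Consequently
$$\Sigma=\beta+h^{(1)}+\dots+h^{(k)},\qquad h=\begin{cases}g&\text{if }H=M,\\ (1-yg)^{-1}&\text{if }H=L.\end{cases} \tag{5}$$
Here $g=\sum_j y^j\int\lambda^j\,d\rho_o$ is computed in the branch, and $B,C,\beta$ are computed with these short-cuts and branches removed. Note that $h=1+O(y^\kappa)$.

Let $\mathbb P_s$ assign to a property the expected number of chains of length $s$ which have it. This measure is finite, since there are at most $Z_s^s$ chains. Given that $v$ is in module $\mu$, the number $k$ is Poisson($c_\mu$), the $h^{(l)}$ are independent with a common law $Q_\mu$, and these variables are independent of the rest of the graph.

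Let $\mathfrak m_s$ be the distribution of $F_{S\cup v}$ under $\mathbb P_s$. *It suffices to prove that $\mathfrak m_s=\mathfrak m_s'$ for all $s$.* Indeed, (2) displays the weighted graph induced on a chain, and the diagonal of $T_0$ shows which of its vertices have neighbours outside it. We can therefore tell whether a chain enumerates a ball of given radius and shape. The expected number of such chains is a fixed positive multiple of the probability of that ball.

### 2.3 Moment Series

We call a finite signed measure $\sigma$ on finite or infinite real sequences $(t_j)$ *tame* if the following hold under $|\sigma|$:

- Each $t_j$ takes countably many values and has moments of all orders.
- On any set where the coordinates preceding $t_j$ are bounded, $t_j$ is bounded below and has exponential moments of all orders.

Tameness is preserved by sums, by restrictions, and by substitutions which add to each $t_j$ a polynomial in the preceding coordinates. By the Cauchy–Schwarz inequality, it is preserved when $\sigma$ is multiplied by a polynomial. It is also preserved by convolution: if the first few coordinates of a sum are bounded, the lower bounds show successively that those of both summands are bounded. We identify a series with its sequence of coefficients.

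**Lemma 1.** *(a) The distributions of $\beta$ and $h$ are tame, and $\beta_0$ takes finitely many values.*

*(b) A bound on the coefficients of $B$ mod $y^{2R+1}$ leaves finitely many possibilities for $B$ mod $y^{2R+1}$ and for $C$ mod $y^R$.*

*Proof.* For a vertex $w$ of the chain, let $b$ be the restriction of $H\delta_w$ to the complement of the chain, and put $t_j=\langle b,H_\circ^jb\rangle$. Measure distances from the support of $b$ within this complement. At distance exactly $j$, an entry of $H_\circ^jb$ is a sum over shortest paths of terms of equal sign, so it is bounded away from zero.

Suppose that $t_0,\dots,t_{2l}$ are bounded. Since $t_{2j}=\|H_\circ^jb\|^2$, the number of vertices within distance $l$ is bounded, and so are the degrees within distance $l-1$. Thus $b,H_\circ b,\dots,\psi=H_\circ^lb$ have boundedly many non-zero entries, which lie in a finite set. Taking $l=R-1$ and forming inner products proves (b).

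For (a), take $w=v$ and $Z=Z_{s+l+2}$. If $H=M$, then $t_{2l+1}$ is bounded and $t_{2l+2}=\|H_\circ\psi\|^2=O(Z)$. If $H=L$, then $t_{2l+1}=\langle\psi,D\psi\rangle+O(1)=O(Z)$. A bound on this quantity bounds the degrees on the support of $\psi$, and hence $t_{2l+2}$. Also $\Sigma_0$ and $t_0$ are $O(Z)$. With (4), this shows that $\Sigma$ is tame. The same argument applies to $\beta$, and $\beta_0$ involves at most $\Delta+1$ edges. Finally, $h_0$ and $h_1$ are constants, and $h_{j+2}$ is the coefficient $\Sigma_j$ of the branch plus a polynomial in its earlier coefficients. ∎

The *moment series* of a tame measure on $\mathbb R^r$ is $\hat\sigma(u)=\int e^{u\cdot t}\,d\sigma(t)$, expanded formally in $\mathbb R[[u_1,\dots,u_r]]$. These series form a ring, closed under differentiation. Let $\mathbb F_r$ be its field of fractions.

**Lemma 2.** *A tame measure on $\mathbb R^r$ is determined by its moment series, and $u_r$ is transcendental over $\mathbb F_r$.*

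*Proof.* We show by induction on $r$ that $\sum_{l=0}^pu_r^l\hat\sigma_l=0$ forces every $\sigma_l$ to vanish. This gives both claims. The coefficient of each power of $u_r$ is the moment series of a tame measure on $\mathbb R^{r-1}$. That measure vanishes by induction (trivially so if $r=1$). Evaluating it at a point $t'$ gives
$$\sum_{l=0}^p u_r^l\int e^{u_rt_r}\,\sigma_l(\{t'\}\times dt_r)=0$$
as a power series. The integrals are entire functions, so the identity holds for imaginary $u_r$. Dividing by $u_r^p$, we see that the Fourier transform of $\sigma_p(\{t'\}\times\cdot)$ tends to zero at infinity. By Wiener's lemma this measure has no atoms. It is purely atomic, so it vanishes. Hence $\sigma_p=0$, and we repeat with $p-1$. ∎

### 2.4 Gauge Symmetry

The zeros of $1-y^\kappa\Sigma$ are unaffected when it is multiplied by an invertible series $U$, which replaces $h$ by $Uh$. The next lemma shows that this symmetry never connects two different branch laws.

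**Lemma 3.** *Let $Q,Q'$ be among the laws $Q_\mu$ of the two ensembles, and let $U\in1+y\mathbb R[[y]]$. If $h\mapsto Uh$ maps $Q$ to $Q'$, then $U=1$.*

*Proof.* For imaginary $y\neq0$ put $g(y)=\int(1-y\lambda)^{-1}d\rho_o$, and define $h(y)$ by (5). These functions are determined by the formal series, because $\rho_o$ has exponential moments. Moreover ${\rm Re}\,(1/h(y))\ge1$. For $H=M$, this condition describes a disc which contains each $(1-y\lambda)^{-1}$. For $H=L$, it follows from $\lambda\ge0$.

The point $1$ lies in the support of the law of $h(y)$. If $H=L$, a root with $k$ short-cuts has a measure $\rho_o$ with mean and variance $k+O(1)$, so $g(y)\to0$ as $k\to\infty$. If $H=M$, consider the event that $o$ has no short-cuts, each neighbour $w$ has exactly $k$, and their end points have none of their own. It has positive probability by (1). Let $\psi$ equal $1$ at $o$ and $-M_{ow}/k$ at the end points of the short-cuts of $w$, and zero elsewhere. Then $\|\psi-\delta_o\|$ and $\|M\psi\|$ are $O(k^{-1/2})$, so $g(y)\to1$.

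Next, any linear relation between series of the forms $g_1$ and $yg_1g_2$ also holds between the functions. Indeed, each function equals $\int_0^\infty e^{-t}f(ty)\,dt$ with $f$ entire, where respectively
$$f(z)=\mathbb Ee^{z\lambda_1},\qquad f(z)=z\int_0^1\mathbb Ee^{z(a\lambda_1+(1-a)\lambda_2)}\,da ,$$
and $\lambda_1,\lambda_2$ are independent samples of the two spectral measures. The formal series is $\sum_jf^{(j)}(0)y^j$, which determines $f$.

For two samples $h,h^*$ of $Q$, the identity $(Uh)h^*=h(Uh^*)$ amounts to such a relation, after taking reciprocals if $H=L$. Fixing $h^*$, we obtain $(Uh)(y)=U(y)h(y)$ almost surely, with the non-random factor $U(y)=(Uh^*)(y)/h^*(y)$. Since $1$ lies in both supports, ${\rm Re}\,(1/U(y))\ge1$ and ${\rm Re}\,U(y)\ge1$. Thus $U(y)=1$ for all imaginary $y\ne0$. The two spectral measures defining $Uh^*$ and $h^*$ therefore coincide, and $U=1$. ∎

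We can now set up the comparison of the two ensembles. Fix $s$ and *suppose that $\mathfrak m_s\ne\mathfrak m_s'$*. Sort the modules of both ensembles into classes $i$ according to the pair $(c_i,Q_i)$. Let $\Pi_i$ be the law of $(k,h^{(1)},\dots,h^{(k)})$ in class $i$. Let $\sigma_i$ be the difference between the distributions of $(B,C,\beta)$ under $\mathbb P_s$ and $\mathbb P'_s$, for chains ending in class $i$. Then
$$\mathfrak m_s-\mathfrak m_s'\ \text{ is the image of }\ \sum_i\sigma_i\otimes\Pi_i\ \text{ under (3) and (5).} \tag{6}$$
Classes with $\sigma_i=0$ cancel exactly, and we discard them. Let $c$ be the largest $c_i$ among those which remain. A *configuration* is a value of $(i,B,C,\beta,k,h^{(1)},\dots,h^{(k)})$ which can occur in one of the ensembles. Upper bounds for $\mathbb P_s+\mathbb P_s'$ apply to $|\sigma_i|\otimes\Pi_i$.

In class $i$ we fix the gauge by $U_i=1/\mathbb Eh$, and put
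$$\tilde h=U_ih,\qquad\tilde\beta=U_i\beta+\frac{1-U_i}{y^\kappa},\qquad\tilde\Sigma=\tilde\beta+\sum_{l\le k}\tilde h^{(l)},\qquad\Gamma=U_iCC^T .$$
Then
$$\mathbb E\tilde h=1,\qquad\omega:=1-y^\kappa\tilde\Sigma=U_i(1-y^\kappa\Sigma),\qquad F_S=B-\Gamma/\omega. \tag{7}$$
The distributions of $\tilde h$ and $\tilde\beta$ are tame. By Lemma 3, the classes with $c_i=c$ have distinct laws of $\tilde h$.

### 2.5 Vertices of Large Coordination

Let $n$ be a large integer and $r_n=\lceil n\sqrt{\ln n}\,\rceil$. A vertex $v$ is a *hub* if $\sum_wM_{vw}^\kappa\ge0.9n$. We use two sizes of error. A quantity is

- *negligible* if it is $O(\delta^n/n!)$ for every $\delta>0$;
- *small* if it is $O(n^{-p}c^n/n!)$ for every $p$.

Both properties survive multiplication by powers of $n$. A configuration is *typical to order $R$* if $|k-n|\le\sqrt n$ and, up to order $y^R$, the coefficients of $B,\Gamma,\tilde\beta$ are at most $n^{1/10}$ and those of $\sum_l(\tilde h^{(l)}-1)$ are at most $n^{3/5}$ in modulus.

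**Lemma 4.** *Fix $s,l,R$ and $A>0$.*

*(a) The event $Z_l>n^{3/2}$ has negligible $\mathbb P_s$-measure. So does the event that two hubs lie within distance $2r_n$ of $o$.*

*(b) For any $c>0$, consider chains ending in modules with $c_\mu\le c$. The set on which $k\ge n-A-AZ_l/n$ has measure at most $n^{O(1)}c^n/n!$. The part of it which is not typical to order $R$ has small measure.*

*Proof.* (a) The first claim follows from the exponential moments. It allows us to bound the number of chains by a power of $n$ in the second. Let $\eta$ be the offspring variable of the dominating branching process. The expected number of pairs of hubs within distance $2r_n$ is at most
$$e^{O(r_n)}\,\mathbb E\big[\eta;\ \eta\ge0.9n-O(1)\big]^2=n^{-(1.8-o(1))n}.$$

(b) Given $k\le n$, independence of the branches bounds the integral of $e^{Z_l}$ by $e^{O(n)}$. If $k=n-q$, our condition requires $Z_l\ge n(q/A-1)$. For $q$ above a constant $q_0$, this has conditional measure at most $e^{-nq/(2A)}$, while the Poisson weight of $k$ is at most $(n/c)^qc^n/n!$. These values of $k$ therefore make a small contribution, as do the values $k>n+\sqrt n$.

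The remaining values have total weight at most $n^{O(1)}c^n/n!$. For each of them, the conditional measure of atypical configurations is $O(n^{-p})$ for every $p$. This follows from Markov's inequality, because all moments are finite and the $2p$-th moment of a sum of $k$ independent centred terms is $O(k^p)$. ∎

Let $\mathcal E$ be an event depending only on $(B,\Gamma)$; for $s=0$ it is the whole space. Let $d$ be a real number such that all values of $\tilde\beta_0$ in $d+\mathbb Z$ are at least $d$. For integers $q\ge0$, let $\sigma_{iq}$ be the distribution of $(\tilde\beta_1,\tilde\beta_2,\dots)$ under $\sigma_i$ restricted to $\mathcal E\cap\{\tilde\beta_0=d+q\}$. Only finitely many of these measures are non-zero.

For a polynomial $P$ in the $\tilde\beta_j$ and the sums $\sum_l\tilde h_j^{(l)}$, $j\ge1$, define
$$\ell(P)=\sum_{i:\,c_i=c}\ell_i(P),\qquad\ell_i(P)=\sum_qc^{-q}(n)_q\int\mathbb E[P\mid k=n-q]\,d\sigma_{iq},$$
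where $(n)_q=n(n-1)\cdots(n-q+1)$. This is a polynomial in $n$. Since $\tilde\Sigma_0=\tilde\beta_0+k$,
$$\sum_i\int\mathbf 1_{\mathcal E}\,\mathbf 1\{\tilde\Sigma_0=n+d\}\,P\;d(\sigma_i\otimes\Pi_i)=\frac{e^{-c}c^n}{n!}\,\ell(P)+\text{small}. \tag{8}$$
By Lemma 4(b) and the Cauchy–Schwarz inequality, (8) remains true if we integrate only over typical configurations.

Let $\psi_{iq}$ and $\varphi_i$ be the moment series of $\sigma_{iq}$ and of $(\tilde h_1,\tilde h_2,\dots)$. Then
$$\ell_i\Big(\exp\sum_j\Big[t_j'\tilde\beta_j+t_j\sum_l\tilde h^{(l)}_j\Big]\Big)=\sum_qc^{-q}(n)_q\,\psi_{iq}(t')\,\varphi_i(t)^{n-q}. \tag{9}$$

**Lemma 5.** *There is an $r_0$, independent of $\mathcal E$ and $d$, with the following property. If $r\ge r_0$ and $\ell$ vanishes on all polynomials in $\tilde\Sigma_1,\dots,\tilde\Sigma_r$, then each $\sigma_{iq}$ with $c_i=c$ has zero marginal on the first $r$ coordinates.*

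*Proof.* By Lemmas 2 and 3, the series $\varphi_i(u_1,\dots,u_r,0,\dots)$ with $c_i=c$ are distinct for large $r$. The sequences $n\mapsto(n)_q\varphi_i^n$ are then linearly independent over $\mathbb F_r$. Put $t=t'=(u,0)$ in (9) and sum over $i$. The sum vanishes for all large $n$, so each $\psi_{iq}(u,0)$ is zero. Lemma 2 completes the proof. ∎

## 3 Local Densities of States

In this section $s=0$. We prove that $\mathfrak m_0=\mathfrak m'_0$, which says that the local densities of states have the same distribution.

### 3.1 The Tail of the Spectrum

We call $\Sigma$ *regular* if $\Sigma_0\ge0.9n$ and
$$\Sigma_j\le\Sigma_l\,(0.95n)^{(j-l)/\kappa}\quad\text{whenever }l\le j\le r_n\text{ and }l\text{ is a positive multiple of }\kappa .$$
For regular $\Sigma$, let $\xi$ be the unique positive solution of
$$\xi^\kappa=\sum_{j\le r_n}\Sigma_j\xi^{-j}. \tag{10}$$
We have $\xi^\kappa\ge\Sigma_0\ge k$ and $\Sigma_0=k+O(1)$. If $\kappa=2$, then $\Sigma_1$ is bounded, because triangles lie in the backbone. Summing a geometric series, we find that
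$$\xi^\kappa\ge0.99n\quad\Longrightarrow\quad\xi^\kappa\le k+A+A\Sigma_\kappa/n . \tag{11}$$
Here $\Sigma_\kappa=O(Z_2)$, by (4) and the bound on common neighbours. Thus Lemma 4(b) applies to regular configurations with $\xi^\kappa\ge n-O(1)$.

**Lemma 6.** *The event that $o$ is a hub and $\Sigma$ is not regular has negligible probability. Let $\chi$ be a function on $(0,\infty)$, supported in a window $|\lambda^\kappa-n|\le A$, with Lipschitz constant $n^{O(1)}$. Then*
$$\int\chi\,d\rho=\mathbb E[\chi(\xi);\ \Sigma\text{ regular}]+\text{negligible}.$$

*Proof.* Call a vertex *bad* if its ball of radius $2$ has more than $n^{3/2}$ vertices, or if it is a hub within distance $2r_n$ of another hub. By Lemma 4(a), $p_n=\mathbb P(o\text{ is bad})$ is negligible. Divide the other vertices into the set $\mathcal H$ of hubs and the set $\mathcal O$ of non-hubs.

We first bound $H_{\mathcal{OO}}$ on $\mathcal G$. Let $X$ be the operator on $\ell^2(\mathcal O)$ which sends $\delta_w$ to the sum of the $\delta_{w'}$ over the end points $w'\in\mathcal O$ of the own short-cuts of $w$. Each vertex is such an end point at most once, so $\|X\|^2\le0.9n$ and $\|X^2\|^2\le n^{3/2}$. The operator $X^*X+XX^*$ has the same norm as
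$$\begin{pmatrix}XX^*&X^2\\X^{*2}&X^*X\end{pmatrix}.$$
It follows that $\|X+X^*\|^2\le\|X\|^2+3\|X^2\|\le0.9n+3n^{3/4}$. The backbone adds an operator of bounded norm. If $H=L$, the diagonal entries on $\mathcal O$ are below $0.9n$. In both cases, for large $n$,
$$\|H_{\mathcal{OO}}\|^\kappa\le0.94n. \tag{12}$$

Let $\mathcal A$ be the event that $o$ is a hub with no bad vertex within distance $r_n$. On $\mathcal A$, the series $\Sigma$ is regular by (4) and (12). In a finite network, the balls of radius $r_n$ around the vertices of $\mathcal H$ are disjoint, so each bad vertex lies in at most one of them. Passing to the limit gives $\mathbb P(o\text{ is a hub},\,\mathcal A^c)\le2p_n$. This proves the first claim.

Now fix $n$ and let $N\to\infty$ along a locally convergent realisation. We count eigenvalues above a point $\lambda$ of the window. Deleting the rows and columns of bad vertices changes the count by at most $(p_n+o(1))N$. The matrices $H_{\mathcal{OO}}$ are bounded and defined by a local rule, so their spectral moments converge. By (12), a perturbation of rank $o(N)$ turns $H_{\mathcal{OO}}$ into a symmetric matrix $\bar H$ with $\|\bar H\|^\kappa\le0.95n$. After this change, the count equals the number of positive eigenvalues of the Schur complement
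$$H_{\mathcal{HH}}-\lambda+H_{\mathcal{HO}}(\lambda-\bar H)^{-1}H_{\mathcal{OH}} .$$

The rows of $H_{\mathcal{HO}}$ have disjoint supports, so $\|H_{\mathcal{HO}}\|^2=O(n^{3/2})$. Truncating the Neumann series after the power $r_n+\kappa-2$ therefore causes an error of norm at most $\tau=n^2\,0.98^{r_n}$. In the truncated series we restore $H_{\mathcal{OO}}$, again at the cost of rank $o(N)$. The resulting matrix is diagonal, because the hubs are far apart. At a hub satisfying $\mathcal A$, its entry is
$$-\lambda+\sum_{j\le r_n}\Sigma_j\lambda^{1-\kappa-j}.$$
This function vanishes at $\xi$ and has derivative at most $-1$. The other hubs in $\mathcal H$ number at most $(p_n+o(1))N$. Hence, whenever $\lambda$ is not an atom of $\rho$,
$$\mathbb P(\mathcal A,\ \xi>\lambda+\tau)-2p_n\le\rho\big((\lambda,\infty)\big)\le\mathbb P(\mathcal A,\ \xi\ge\lambda-\tau)+2p_n . \tag{13}$$

Integrating against $\chi'(\lambda)\,d\lambda$ gives
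$$\Big|\int\chi\,d\rho-\mathbb E[\chi(\xi);\mathcal A]\Big|\le n^{O(1)}\Big(p_n+\tau\,\mathbb P(\mathcal A,\ \xi^\kappa\ge n-A-1)\Big).$$
The last probability is at most $e^{O(n)}/n!$, by (11) and Lemma 4(b) with $c=\max_\mu c_\mu$. Since $\tau$ decays faster than any exponential, the error is negligible. The first claim lets us replace $\mathcal A$ by regularity. ∎

For $\lambda^\kappa\in[n-1,n]$, the upper bound in (13) is at most $e^{O(n)}/n!$. The lower bound is at least $\mathbb P(k\ge n+1)$, up to a negligible term. Restoring $J$, we obtain
$$-\ln\rho\big((\lambda,\infty)\big)\sim\kappa\,(\lambda/J)^\kappa\ln\lambda .$$
The tail therefore determines $J$, as announced in Sect. 2.1.

### 3.2 Expansion to All Orders

Suppose that $\mathfrak m_0\ne\mathfrak m'_0$. Choose $d$ so that $\sigma_{iq}\neq0$ for some $q$ and some $i$ with $c_i=c$. We shall show that $\ell$ vanishes on all polynomials in the $\tilde\Sigma_j$, which contradicts Lemma 5.

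Put $\varepsilon=n^{-1/\kappa}$ and $x_j=n^{-1}\sum_l\tilde h_j^{(l)}$, so that $\tilde\Sigma_j=\tilde\beta_j+nx_j$ for $j\ge1$. If $\kappa=2$, then $x_1=0$. Let $\mathbb A_0$ be the ring of formal power series in $\varepsilon$ whose coefficients are polynomials in the indeterminates $\tilde\beta_j$ ($j\ge1$) and $x_j$ ($j\ge\kappa$), and let $\mathbb A=\mathbb A_0[1/\varepsilon]$.

Given $k=n-q$, the moments of the $x_j$ are polynomials in $1/n$. Thus $\ell$ extends to a map from $\mathbb A$ to the field $\mathbb R((\varepsilon))$ of Laurent series, and it is linear over this field. It lowers the order in $\varepsilon$ by at most $p_0=\kappa q_{\max}$, where $q_{\max}$ is the largest offset $q$ which occurs. In particular it is $\varepsilon$-adically continuous.

Let $\hat\lambda\in\varepsilon^{-1}(1+\varepsilon^\kappa\mathbb A_0)$ be the solution, obtained by iteration, of
$$\hat\lambda^\kappa=n+d+\sum_{j\ge1}\tilde\Sigma_j\hat\lambda^{-j}. \tag{14}$$

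**Lemma 7.** *We have $\ell(\hat\lambda^p)=0$ for every integer $p\ge0$.*

*Proof.* Let $R$ be large and even, and consider a regular configuration which is typical to order $R$. Then $\Sigma_j=O(n)$ for $j\le R$, and $\xi^\kappa\sim n$ by (11). By regularity, the terms $j\ge R$ in (10) sum to $O(n\varepsilon^R)$. Multiplying (10) by a truncation of $U_i(1/\xi)$ and using (7), we obtain
$$\xi^\kappa=\sum_{j<R}\tilde\Sigma_j\xi^{-j}+O(n\varepsilon^R). \tag{15}$$
Here $\tilde\Sigma_j=O(n^{3/5})$ for $j\ge1$, and $\tilde\Sigma_1=O(n^{1/10})$ if $\kappa=2$. Hence $\xi^\kappa=\tilde\Sigma_0+o(1)$.

The values of $\tilde\Sigma_0$ lie in finitely many cosets of $\mathbb Z$. We can therefore fix a Lipschitz cut-off $\chi_0$ such that $\chi_0(\xi^\kappa-n-d)=\mathbf 1\{\tilde\Sigma_0=n+d\}$ on these configurations. When $\tilde\Sigma_0=n+d$, divide (15) by $n$ and apply the implicit function theorem to $\varepsilon\xi$ near $1$, with the bounded numbers $\tilde\Sigma_j/n$ as parameters. This gives $\xi^p=P+O(\varepsilon^{R-p})$, where $P$ is the formal solution $\hat\lambda^p$, expanded in $\varepsilon$ at fixed $\tilde\Sigma_j/n$ and truncated at that order.

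Apply Lemma 6 in both ensembles to $\chi(\lambda)=\lambda^p\chi_0(\lambda^\kappa-n-d)$. The left sides agree for large $n$. The expectation on the right depends only on the law of $\Sigma$, so we may express the difference through (6). Atypical configurations make a small contribution by (11) and Lemma 4(b). Typical ones which are not regular have negligible measure. Equation (8) now gives $\ell(P)=O(\varepsilon^{R-p-p_0})$ as $n\to\infty$.

Since $\ell(P)$ is a Laurent polynomial in $\varepsilon$, its coefficients below this order vanish. They are also those of $\ell(\hat\lambda^p)$, and $R$ is arbitrary. ∎

### 3.3 Separating the Coefficients

Equation (14) mixes all coefficients of the self-energy into a single quantity. We separate them one at a time.

**Lemma 8.** *For every $r\ge0$, the map $\ell$ vanishes on all polynomials in $\hat\lambda,\tilde\Sigma_1,\dots,\tilde\Sigma_r$.*

*Proof.* The case $r=0$ is Lemma 7. Let $r\ge1$ and assume the claim for $r-1$. Put
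$$V=\sum_{j>r}\tilde\Sigma_j\hat\lambda^{r-j},\qquad\Xi_i(u,z)=\ell_i\Big(\exp\Big[\sum_{j=1}^ru_j\tilde\Sigma_j+zV\Big]\Big)\in\mathbb R((\varepsilon))[[u,z]] .$$
By (14), $\tilde\Sigma_r+V$ is a polynomial in $n,\hat\lambda,\tilde\Sigma_1,\dots,\tilde\Sigma_{r-1}$. With sums running over the classes with $c_i=c$, it follows that
$$\sum_i\Xi_i(u,u_r)=0. \tag{16}$$
We shall deduce that $\sum_i\Xi_i(u,z)=0$.

*Form of $\Xi_i$.* Let $\mathbb O\subset\mathbb F_r\cap\mathbb R[[u]]$ be the ring generated by the moment series of tame measures on $\mathbb R^r$ and the series $1/\varphi_i(u,0)$. It is closed under differentiation. It contains all derivatives of $\varphi_i$ and $\psi_{iq}$ at $(u,0)$, including those in later variables, since these correspond to polynomial weights.

From $\hat\lambda^{-1}\in\varepsilon(1+\varepsilon^\kappa\mathbb A_0)$ we get
$$V=n\sum_{j=1}^\kappa\varepsilon^jx_{r+j}+\varepsilon V_1,\qquad V_1\in\mathbb A_0 .$$
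In (9), inserting a factor $\tilde\beta_j$ or $x_j$ amounts to applying $\partial/\partial t'_j$ or $n^{-1}\partial/\partial t_j$. We thus obtain $\Xi_i$ by applying the differential operator corresponding to $e^{\varepsilon zV_1}$, and then setting
$$t'=(u,0),\qquad t=(u,\varepsilon z,\dots,\varepsilon^\kappa z,0,\dots).$$
Since $n^{-1}\partial\varphi_i^n=\varphi_i^n\,\partial\varphi_i/\varphi_i$, these derivatives create no further negative powers of $\varepsilon$. Taylor expansion of $n\ln\varphi_i(t)$ about $(u,0)$ gives
$$\Xi_i=e^{\theta_i}Y_i,\qquad\theta_i=n\ln\varphi_i+\varepsilon^{-1}z\,a_{i1}+z\,a_{i2}+z^2a_{i3},\qquad Y_i\in\mathbb O[z]((\varepsilon)). \tag{17}$$
Here all functions are evaluated at $(u,0)$, and $a_{i2}=\partial_{r+\kappa}\ln\varphi_i$. If $\kappa=2$, then $a_{i1}=\partial_{r+1}\ln\varphi_i$ and $a_{i3}=\frac12\partial_{r+1}^2\ln\varphi_i$; if $\kappa=1$, both vanish. All three coefficients lie in $\mathbb O$. By our choice of gauge, $a_{i2}(0)=\mathbb E\tilde h_{r+\kappa}=0$.

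*Independence of the exponentials.* Put $z=u_r$. We claim that the $e^{\theta_i}$ belonging to distinct quadruples $(\varphi_i,a_{i1},a_{i2},a_{i3})$ are linearly independent over $\mathbb O[u_r]((\varepsilon))$.

Otherwise, take a relation $\sum_ie^{\theta_i}P_i=0$ with the fewest non-zero terms. It has at least two, say $i=1,2$. Apply $\partial=\partial/\partial u_j$, for any $j\le r$, and eliminate the first term between the old and the new relation. The result is shorter, so its coefficients vanish. Thus, in the field $\mathbb F_r(u_r)((\varepsilon))$,
$$\partial(\theta_1-\theta_2)=\frac{\partial P_2}{P_2}-\frac{\partial P_1}{P_1}.$$
Write $a_l=a_{1l}-a_{2l}$. The right side contains no negative powers of $\varepsilon$. Hence $\ln(\varphi_1/\varphi_2)$ and $u_ra_1$ are constant, and both vanish at $u=0$. So $\varphi_1=\varphi_2$ and $a_1=0$.

By Lemma 2, we may regard $u_r$ as an indeterminate over $\mathbb F_r$. The operator $\partial$ does not raise degrees in this indeterminate, so the $\varepsilon^0$ term on the right is a rational function of degree at most zero. On the left that term is
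$$u_r^2\,\partial a_3+u_r(\partial a_2+2\delta_{jr}a_3)+\delta_{jr}a_2 .$$
The first two coefficients must therefore vanish for every $j$. This means that $a_3$ is a real constant and $a_2=a_2(0)-2a_3u_r$. Since $a_2\in\mathbb F_r$ and $u_r\notin\mathbb F_r$, we have $a_3=0$, and then $a_2=a_2(0)=0$. The two quadruples coincide, which proves the claim.

*Conclusion.* Group the terms of (16) by their quadruples. In each group, the sum of the $Y_i(u,u_r)$ vanishes. At each order in $\varepsilon$ this is a polynomial relation for $u_r$ over $\mathbb F_r$. By Lemma 2, the sum of the $Y_i(u,z)$ vanishes too, and so $\sum_i\Xi_i(u,z)=0$.

Thus $\ell$ vanishes on the $\mathbb R((\varepsilon))$-algebra generated by $\tilde\Sigma_1,\dots,\tilde\Sigma_r$ and $V$, and by continuity on its closure. This closure contains $\hat\lambda$, which is the $\varepsilon$-adic limit of the iteration
$$\lambda\mapsto\Big(n+d+\sum_{j=1}^r\tilde\Sigma_j\lambda^{-j}+V\lambda^{-r}\Big)^{1/\kappa}$$
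started at $1/\varepsilon$. ∎

Lemmas 5 and 8 contradict our choice of $d$. Hence $\mathfrak m_0=\mathfrak m_0'$.

## 4 From Local Densities of States to the Network

Let $s\ge1$. Assume that $\mathfrak m_{s-1}=\mathfrak m'_{s-1}$, and suppose that $\mathfrak m_s\ne\mathfrak m_s'$. We use the notation of Sects. 2.4 and 2.5 for this value of $s$.

We have $C=-yH_{Sv}+O(y^2)$, where $H_{Sv}\ne0$ has entries of known sign. So within each class $\Gamma$ determines $C$, and ${\rm Tr}\,\Gamma=\gamma y^2+O(y^3)$ with $\gamma>0$. Take a class with $c_i=c$. Since $\sigma_i\ne0$, for large $R$ it gives non-zero mass to some value of
$$\big(B\bmod y^{2R+1},\ \ \Gamma\bmod y^R,\ \ \tilde\beta_0,\dots,\tilde\beta_r\big),\qquad r=R-5 .$$
We take $R\ge7$ and $r\ge r_0$. Let $\mathcal E$ be the event that the first two entries have these particular values, and choose $d$ in the coset of the corresponding $\tilde\beta_0$. By Lemma 5, we reach a contradiction if we show that $\ell(P)=0$ for every polynomial $P$ in $\tilde\Sigma_1,\dots,\tilde\Sigma_r$. Put
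$$\Phi=\mathbf 1_{\mathcal E}\,\mathbf 1\{\tilde\Sigma_0=n+d\}\,P .$$

### 4.1 Reading Off a Hub

In this section, typical means typical to order $2R+5$.

**Lemma 9.** *For large $n$, the value of $\Phi$ on a typical configuration depends only on $F_S$ mod $y^{2R+5}$.*

*Proof.* Take two typical configurations, possibly of different classes, with the same truncation of $F_S$, and mark the second by primes. If neither lies in $\mathcal E$, there is nothing to prove, so suppose that the first does. By (7),
$$(B-B')\,\omega\omega'\equiv\Gamma\omega'-\Gamma'\omega\pmod{y^{2R+5}} . \tag{18}$$
Coefficient by coefficient, $\omega$ and $\omega'$ equal $-ny^\kappa+O(n^{3/5})$. The left side is therefore $n^2y^{2\kappa}(B-B')+O(n^{1.7})$, and the right side is $O(n^{1.1})$. Thus $B-B'=o(1)$ mod $y^{2R+1}$. Since this truncation of $B$ is fixed by $\mathcal E$, Lemma 1(b) gives $B\equiv B'$ mod $y^{2R+1}$.

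To that order, (18) now reads $ny^\kappa(\Gamma-\Gamma')=O(n^{0.7})$. A second use of Lemma 1(b) gives $\Gamma\equiv\Gamma'$ mod $y^R$, so the second configuration also lies in $\mathcal E$. Finally $\Gamma(\omega-\omega')\equiv0$ mod $y^R$. Taking the trace gives $\omega\equiv\omega'$ mod $y^{R-2}$, so $\tilde\Sigma_j=\tilde\Sigma'_j$ for $0\le j\le r$. ∎

Define $\chi(F_S)$ to be this value of $\Phi$ if the truncation of $F_S$ arises from a typical configuration, and zero otherwise. Then $|\chi|\le n^{O(1)}$.

### 4.2 Locating the Hub

We must still show that the values of $F_S$ selected by $\chi$ are really produced by a hub next to $S$. Write $k_v$ for the number of own short-cuts of $v$, and $Z=Z_{s+2}$.

**Lemma 10.** *If $S$ is a chain of length $s-1$ with $\chi(F_S)\ne0$, then some neighbour $v\notin S$ of $S$ has $k_v\ge n-A-AZ/n$.*

*Proof.* Compare (2) with $B-\Gamma/\omega$ for a typical configuration in $\mathcal E$ with $\tilde\Sigma_0=n+d$. This gives
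$${\rm Tr}\,T_0=O(1),\qquad{\rm Tr}\,T_\kappa=\gamma n+O(1),\qquad{\rm Tr}\,T_{2\kappa}=\gamma n^2+O(n).$$
By the first relation, $S$ has boundedly many neighbours. The matrix $(H_{S^cS^c})^\kappa$ has diagonal entries $k_v+O(1)$ and bounded off-diagonal entries. With $e_v=\sum_{w\in S}H_{wv}^2$, it follows that
$${\rm Tr}\,T_\kappa=\sum_{v\notin S}e_vk_v+O(1),$$
$${\rm Tr}\,T_{2\kappa}=\sum_{w\in S}\big\|(H_{S^cS^c})^\kappa H_{S^cw}\big\|^2=\sum_{v\notin S}e_vk_v^2+O(Z).$$
The largest $k_v$ among the neighbours is at least $\sum e_vk_v^2\big/\sum e_vk_v$, which proves the bound. ∎

By Lemma 4(a), outside a negligible set we have $Z\le n^{3/2}$ and at most one hub within distance $s$ of $o$. If $\chi(F_S)\neq0$, the vertex of Lemma 10 is then the only extension $v$ of the chain for which $\Sigma_0\ge0.9n$. Hence, in each ensemble,
$$\int\chi\,d\mathfrak m_{s-1}=\int\chi(F_S)\,\mathbf 1\{\Sigma_0\ge0.9n\}\,d\mathfrak m_s+\text{negligible}.$$
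Subtract the two identities. The left sides cancel by assumption, and (6) gives
$$\sum_i\int\chi(F_S)\,\mathbf 1\{\Sigma_0\ge0.9n\}\,d(\sigma_i\otimes\Pi_i)=\text{negligible}.$$
Where the integrand is non-zero, $k$ satisfies the bound of Lemma 10, outside a negligible set. Atypical configurations therefore make a small contribution, by Lemma 4(b). On typical configurations the integrand equals $\Phi$. By (8), the polynomial $\ell(P)$ tends to zero as $n\to\infty$, so it vanishes identically.

This is the required contradiction. By induction, $\mathfrak m_s=\mathfrak m'_s$ for all $s$, and Theorem 1 is proved. ∎

## 5 Results for Small-World Networks

### 5.1 Recovering the Backbone

We now take a single module, so that short-cuts are placed with probability $c/N$ for a fixed $c>0$. This covers the small-world system of [11, Sects. 4.2 and 4.3], and the same construction on lattices or on any other backbone.

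**Theorem 2.** *Among single-module ensembles, the restriction of $\rho$ to any half-line $(\Lambda,\infty)$ determines $J$, $c$ and the law of $\mathcal B$. This holds for $H=M$ and for $H=L$.*

*Proof.* We already know $J$ and the law of $\mathcal G$. The degree of $o$ is Poisson($c$) plus an independent bounded variable, so $c=\lim_n(n!\,\mathbb P(\deg o=n))^{1/n}$.

For a finite connected rooted weighted graph $K$, let $t_{\mathcal G}(K)$ be the expected number of injective homomorphisms of $K$ into $\mathcal G$ which preserve root and weights. Define $t_{\mathcal B}$ likewise. The edges sent to short-cuts form a set $E$ of bridges of weight $J$, and the components of $K-E$ land in distinct, independent copies of $\mathcal B$. The factorial moments of the Poisson law give
$$t_{\mathcal G}(K)=\sum_Ec^{|E|}\prod_{K'\text{ component of }K-E}t_{\mathcal B}(K'),$$
where each component is rooted at its vertex nearest to the root. The term $E=\emptyset$ is $t_{\mathcal B}(K)$, and the others involve graphs with fewer edges. So $t_{\mathcal B}$ is determined by induction. For bounded degrees, these counts determine the probabilities of balls by a finite inclusion–exclusion over additional edges. ∎

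Spectral and local convergence thus become equivalent. To draw a global consequence we use a theorem of Newman and Sohler [19]. For every $\Delta$ and $\eta>0$ there are $l$ and $\delta>0$ such that the following holds for large $N$. Two planar graphs on $N$ vertices with degrees at most $\Delta$, whose distributions of balls of radius $l$ are within $\delta$ in total variation, can be made isomorphic by changing at most $\eta N$ edges.

**Corollary 3.** *Fix $\Delta,\mathcal K$ and $c,J>0$. Let $G_N,G_N'$ be any single-module backbones, not assumed to converge, and add short-cuts to each. For either choice of $H$, the following are equivalent.*

*(i) The Lévy distance between the two eigenvalue distributions tends to zero in probability.*

*(ii) For every radius, the frequencies of balls in $G_N$ and $G_N'$ differ by $o(1)$.*

*If the backbones are unweighted and planar, these conditions hold exactly when $G_N$ and $G'_N$ can be made isomorphic by changing $o(N)$ edges.*

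*Proof.* There are finitely many balls of each radius. Every subsequence therefore has a further subsequence along which both backbones converge. Along it, (i) says that $\rho=\rho'$, and (ii) says that $\mathcal B$ and $\mathcal B'$ have the same law. Theorem 2 gives the equivalence. The last statement follows from [19], and from the fact that changing $o(N)$ edges changes $o(N)$ balls of any fixed radius. ∎

### 5.2 Regular Short-Cuts

Fluctuations in the number of short-cuts are essential. The Shrikhande graph and the $4\times4$ rook's graph are vertex-transitive and cospectral, and only the second contains a complete graph on four vertices. Take disjoint copies of either graph as the backbone, and let the short-cuts be a uniformly random perfect matching. The two local limits differ.

In either limit write $M=M_1+M_2$, for the backbone and the matching. Every polynomial in $M_1$ or in $M_2$ has a constant diagonal, which is the same in the two systems. An alternating product of such polynomials with zero diagonal has zero diagonal, because the copies are joined in a tree. This rule, which is free independence, fixes all moments of $M$. The two adjacency spectra therefore agree. As the networks are regular, so do the Laplacian spectra.

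## 6 Conclusions

We have shown that Poisson short-cuts make the local structure of a network visible in its spectrum, for backbones with bounded degrees and finitely many positive weights. The short-cuts must have a common positive strength, and positive density in every module. Any upper tail of the density, for the adjacency matrix or the Laplacian, then fixes the distribution of the local densities of states, and through it the frequency of every finite neighbourhood. Within this class, two networks with different local limits cannot have the same limiting spectrum, which gives a basis for the diagnostic use of spectra proposed in [11].

These are statements about the thermodynamic limit. The proof uses vertices of coordination $n$, which appear only when $N$ is roughly $n!/c^n$, and it gives no practical bound on the system size needed for reconstruction. Continuous distributions of weights remain open, since Lemma 2 depends on the measures being atomic. So do backbones with unbounded degrees, and short-cuts with other fluctuating degree distributions.
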